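\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title[Degree-free polyhedral hierarchies]{Degree-free polyhedral hierarchies for sparse polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct polyhedral hierarchies for the cone of nonnegative polynomials with $m$ prescribed monomials on a sphere, ball, simplex or cube of dimension $d$. Their size is independent of the degree. For fixed $d$ it is $O(m^d)$ at fixed accuracy $\varepsilon$ and $O(\varepsilon^{-d/2})$ at fixed $m$, and neither exponent can be lowered. This answers the question of Cristancho and Velasco of how to bring sparsity into their optimization-free hierarchies. The main step is a theorem about arbitrary Chebyshev systems: a convex curve on the unit sphere of any $r$-dimensional normed space has length at most $8(r-1)$.
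\end{abstract}

\maketitle

\section{Introduction}

A lower bound for the minimum $\alpha^*$ of a polynomial $f$ on a compact set is a statement about infinitely many points. The harmonic hierarchies of Cristancho and Velasco~\cite{CV} obtain such bounds on the sphere from finitely many evaluations, with no optimization problem to solve. They do so by enclosing the cone of nonnegative forms between two polyhedral cones built from a cubature rule. In degree $2k$ on a $d$-dimensional sphere such a rule has at least $\binom{k+d}{d}$ nodes, even if $f$ has only four terms. The extension of these hierarchies to sparse polynomials is posed as an open problem in~\cite[Section 1.1]{CV}.

Descartes' rule of signs suggests what to hope for: the number of terms should take the place of the degree. In this article we show that it does.

Throughout, $K\subseteq\RR^n$ is the unit sphere, the unit ball, the simplex $\{x\geq 0:\sum x_i\leq 1\}$ or the cube $[0,1]^n$, and $d\geq1$ is its dimension. We fix a set $\Lambda\subseteq\NN^n$ of at most $m$ exponents, where $m\geq 1$, and let
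\[E:=\operatorname{span}\bigl(\{1\}\cup\{x^\alpha:\alpha\in\Lambda\}\bigr),\qquad P:=\{f\in E: f\geq 0\text{ on }K\}.\]
Elements of $E$ are regarded as functions on $K$. Forms of degree $2k$ on the sphere are included, with $1$ standing for $\|x\|^{2k}$. We write $\|f\|:=\max_K|f|$ and $\osc_X f:=\max_Xf-\min_Xf$.

We need one preliminary notion, which combines the roles played in~\cite{CV} by a cubature rule and an averaging operator. A {\it sampling operator} with finite set of {\it nodes} $X\subseteq K$ is a map
\[\Gamma(f)(x)=\sum_{y\in X}f(y)h_y(x),\qquad\text{where } h_y\geq 0\text{ and }\sum_{y\in X}h_y=1\text{ on }K.\]
Its {\it error} on $E$ is the least $\eta$ such that $|f-\Gamma(f)|\leq\eta\|f\|$ on $K$ for all $f\in E$. Our main result produces accurate sampling operators with few nodes.

\begin{theorem}\label{Thm: sampling}
There is an absolute constant $C$ with the following property. For every integer $s\geq 1$ there is a sampling operator whose set of nodes $X_s$ has at most $(8s)^d$ elements and whose error on $E$ is at most $\eta_s$, where:
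\begin{enumerate}
\item $\eta_s:=Cd\,m^2/s^2$ if $K$ is the simplex or the cube, or if $\Lambda\subseteq(2\NN)^n$;
\item $\eta_s:=Cd\min\{m/s,\ m^3/s^2\}$ in all other cases.
\end{enumerate}
\end{theorem}

The nodes depend on $\Lambda$. The bounds depend on it only through $m$.

\begin{construction}[Sparse hierarchies]\label{Const: SH}
For each $s$ with $\eta_s\leq\frac12$ define
\[\beta_s(f):=\min_{X_s}f-\eta_s\osc_{X_s}f\]
and the cones
\[A_s:=\{f\in E:\beta_s(f)\geq 0\},\qquad Q_s:=\{f\in E: f\geq 0\text{ on }X_s\}.\]
\end{construction}

Call a cone $D\subseteq E$ an {\it $\varepsilon$-approximation} of $P$ if
\[\{f\in E:\min_Kf\geq\varepsilon\osc_Kf\}\subseteq D\subseteq\{f\in E:\min_Kf\geq-\varepsilon\osc_Kf\}.\]

\begin{theorem}\label{Thm: bounds}
The objects of Construction~\ref{Const: SH} satisfy:
\begin{enumerate}
\item For every $f\in E$ with minimum $\alpha^*$ on $K$,
\[\alpha^*-\eta_s\osc_Kf\ \leq\ \beta_s(f)\ \leq\ \alpha^*\ \leq\ \min_{X_s}f\ \leq\ \alpha^*+\eta_s\osc_Kf.\]
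\item The cones $A_s\subseteq P\subseteq Q_s$ are polyhedral $\eta_s$-approximations of $P$. The cone $Q_s$ is defined by $|X_s|$ inequalities, and $A_s$ by $2|X_s|$ inequalities with one auxiliary variable.
\item $\overline{\bigcup_sA_s}=P=\bigcap_sQ_s$.
\end{enumerate}
\end{theorem}

In the two cases of Theorem~\ref{Thm: sampling}, an accuracy $\varepsilon\leq\frac12$ is therefore reached with at most
\[\Bigl(C'm\sqrt{d/\varepsilon}\Bigr)^d\qquad\text{and}\qquad\Bigl(C'\min\bigl\{md/\varepsilon,\ m^{3/2}\sqrt{d/\varepsilon}\bigr\}\Bigr)^d\]
evaluations respectively, where $C'$ is absolute. The next result shows that for fixed $d$ the first bound is optimal up to a constant factor, and that the second is optimal in each of $m$ and $\varepsilon$ when the other is fixed.

\begin{theorem}\label{Thm: optimal}
For each $K$ and each $m\geq 4d$ there is a set $\Lambda$ as in case $(1)$ of Theorem~\ref{Thm: sampling} with the following property. If $0<\varepsilon\leq 1/(111d)$, then a system of linear inequalities on $E$ which defines an $\varepsilon$-approximation of $P$ has at least
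\[\left(\frac{m}{84\,d^{5/2}\sqrt{\varepsilon}}\right)^d\]
members.
\end{theorem}

For polynomials of a given degree, sampling theorems usually come from Bernstein's inequality or from taking products of polynomials. A sparse space grows very quickly under products, so we need a different source. We use the following geometric theorem.

\begin{theorem}\label{Thm: length}
Let $Y$ be a real normed space of dimension $r$ and let $\gamma$ be a continuous map from an open interval to the unit sphere of $Y$. If each linear hyperplane contains $\gamma(t)$ for at most $r-1$ values of $t$, then $\gamma$ has length at most $8(r-1)$.
\end{theorem}

Curves with this intersection property are called {\it convex}. For the Euclidean norm the theorem follows from Crofton's formula. The point is that nothing more than a constant is lost in any other norm, although $Y$ may be at distance $\sqrt r$ from Euclidean space.

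Finally we give two further consequences. Section~\ref{Sec: moments} contains the dual hierarchy for sparse moments. In Section~\ref{Sec: zeros} we show that a system of equations from $E$ has at most $(C'dm/\varepsilon)^d$ solutions which remain separated when the equations are relaxed by $\varepsilon$.

\subsection{Relationship with previous work.}
The rate $O(1/s^2)$ in~\cite{CV} rests on the kernels of Fang and Fawzi~\cite{FF}. For sum-of-squares hierarchies on the sets considered here the rate $O(1/s^4)$ has recently been announced~\cite{B+}. In both settings the size of the relaxation grows with the degree of $f$. The same is true of polynomial meshes, from Ehlich and Zeller~\cite{EZ} to Dai and Prymak~\cite{DP}, and of the linear programs of Bienstock and Mu\~noz~\cite{BM}. The deduction of bounds for a minimum from a sampling inequality is classical~\cite{EZ,PV}. Our nodes on the sphere have the same product structure as the cubature rules of~\cite{CV}. Our kernels $h_y$ are neither polynomial nor rotation invariant.

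Certificates based on the arithmetic-geometric mean inequality~\cite{IdW,CS} have size independent of the degree, but in general they describe a proper subcone of $P$. Erg\"ur~\cite{E} approximates the nonnegative forms in an arbitrary subspace by polyhedra whose size is governed by the dimension of the subspace, with accuracy measured by a dilation factor. In our normalization, general results on convex bodies~\cite{Ba} give degree-free bounds which are exponential in $m$. For arbitrary $m$-dimensional spaces exponentially many nodes are needed, already for lacunary trigonometric polynomials on the circle~\cite{KKT}. To our knowledge no bound independent of the degree and polynomial in $m$ was known for the problem considered here.

Several ingredients have antecedents. Borwein and Erd\'elyi~\cite{BE} proved a pointwise Bernstein inequality for exponential sums which depends only on the number of terms; its majorant is not integrable at the endpoints. The curve in Lemma~\ref{lem: silhouette} is an abstract version of the family of Zolotarev polynomials, whose extremality for many functionals at once is classical~\cite{V}. Counting zeros of a random function to measure a curve is the method of~\cite{EK}, and signs of Cauchy projections are studied in~\cite{LSH}. Lemma~\ref{lem: envelope} strengthens Avenda\~no's bound~\cite{Av} for the zeros of a sparse polynomial on a line, and follows his induction on the degree.

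\section{Convex curves in normed spaces}

Let $I$ be an open interval. An $r$-dimensional space $U$ of continuous functions on $I$ is a {\it Chebyshev space} if its nonzero elements have at most $r-1$ zeros (see~\cite{KS}). Equivalently, for a basis $u_1,\dots,u_r$ the determinant $\det(u_i(t_j))$ has constant nonzero sign for $t_1<\dots<t_r$. We write $e(t)\in U^*$ for evaluation at $t$.

Any $r$ evaluations at distinct points are independent. By Cramer's rule, the coefficients of a nontrivial linear relation among $r+1$ of them are nonzero and alternate in sign. It follows that the nonzero coefficients of {\it any} nontrivial relation $\sum\mu_je(t_j)=0$, with $t_1<t_2<\cdots$, change sign at least $r$ times. Indeed, by Carath\'eodory's theorem the origin lies in the convex hull of $r+1$ of the vectors $\sgn(\mu_j)e(t_j)$ with $\mu_j\neq0$.

The {\it length} of a curve $\gamma$ is the supremum of $\sum\|\gamma(t_{i+1})-\gamma(t_i)\|$ over finite increasing sequences of parameters. To bound it we first replace the norm by an $\ell^1$-norm, and then apply a Crofton inequality suited to $\ell^1$.

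\subsection{A common silhouette}

\begin{lemma}\label{lem: silhouette}
Let $U$ be a Chebyshev space of dimension $r\geq2$ on $I$. Let $t_1<\dots<t_M$ be points of $I$ with $M\geq r$, and let $\rho_1,\dots,\rho_M>0$. Define
\[B:=\{u\in U:|u(t_i)|\leq\rho_i\text{ for all }i\},\qquad\|\lambda\|_B:=\max_{u\in B}\lambda(u)\quad(\lambda\in U^*).\]
There are finitely many $g_j\in U$ such that
\[\|\lambda\|_B=\sum_j|\lambda(g_j)|\]
for every $i<M$ and every $\lambda$ in the span of $e(t_i)$ and $e(t_{i+1})$.
\end{lemma}

\begin{proof}
The set $B$ is a centrally symmetric polytope with nonempty interior. Let $Z$ be the set of those $u\in B$ for which there is a set $S$ of $r-1$ indices such that $|u(t_j)|=\rho_j$ for $j\in S$ and the signs of these values alternate. Since $r-1$ evaluations are independent, $Z$ is a union of edges and vertices of $B$.

Fix $i$ and points $t_i<z<z'<t_{i+1}$, and let $\pi(u):=(u(z),u(z'))$. Then $\pi(B)$ is a centrally symmetric polygon with nonempty interior. We claim that $\pi$ maps $Z$ bijectively onto the boundary of $\pi(B)$.

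Suppose that $u\in B$ and that $\pi(u)$ is on the boundary. Then $u$ maximizes over $B$ a nonzero functional $\lambda=ae(z)+be(z')$. By linear programming duality,
\[\lambda=\sum_j\mu_je(t_j)\qquad\text{with }\mu_ju(t_j)=|\mu_j|\rho_j\text{ for all }j.\]
This is a nontrivial relation among evaluations, so its coefficients change sign at least $r$ times. The coefficients at $z$ and $z'$ are adjacent, so deleting them removes at most two sign changes. Hence the nonzero sequence $(\mu_j)$ has at least $r-2$ sign changes, and $u\in Z$.

Conversely let $u\in Z$, with index set $S$. The $r+1$ points $z$, $z'$ and $t_j$ $(j\in S)$ carry a relation with nonzero alternating coefficients. As $z$ and $z'$ are adjacent, the coefficients indexed by $S$ alternate as well. After a global change of sign we obtain a nonzero functional
\[\lambda=ae(z)+be(z')=\sum_{j\in S}\mu_je(t_j)\qquad\text{with }\mu_ju(t_j)>0\text{ for all }j\in S.\]
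Thus $u$ maximizes $\lambda$ over $B$, and $\pi(u)$ is on the boundary. If $u'\in B$ and $\pi(u')=\pi(u)$, then $u'$ also maximizes $\lambda$ and so agrees with $u$ at $t_j$ for all $j\in S$. It agrees with $u$ at $z$ too, so $u'=u$. This proves the claim.

For each edge of $B$ contained in $Z$, let $4g_j$ be the difference of its endpoints. These vectors do not depend on $i$, $z$ or $z'$. By the claim, the images of these edges tile the boundary of $\pi(B)$. The total variation of a linear function along the boundary of a centrally symmetric convex polygon is four times its maximum. The stated identity therefore holds for $\lambda=ae(z)+be(z')$. Both sides are continuous in $\lambda$, so we may let $z\to t_i$ and $z'\to t_{i+1}$.
\end{proof}

\subsection{Sign changes of Cauchy vectors}
Recall that a standard Cauchy random variable $\xi$ satisfies $\mathbb{E}\exp(ia\xi)=\exp(-|a|)$.

\begin{lemma}\label{lem: cauchy}
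Let $\nu$ be a norm on $\RR^2$ with $\nu(1,0)=\nu(0,1)=1$. If the random vector $(\xi,\zeta)$ has characteristic function $\exp(-\nu)$, then
\[\mathbb{P}(\xi\zeta<0)\geq\nu(1,-1)/8.\]
\end{lemma}

\begin{proof}
Both coordinates are standard Cauchy, hence almost surely nonzero. The integrals $\frac2\pi\int_{1/R}^R\sin(ax)\frac{da}{a}$ converge boundedly to $\sgn x$ as $R\to\infty$. Consequently
\[1-2\,\mathbb{P}(\xi\zeta<0)=\mathbb{E}[\sgn\xi\,\sgn\zeta]=\frac{2}{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{e^{-\nu(a,-b)}-e^{-\nu(a,b)}}{ab}\,da\,db.\]
The integral converges absolutely, because the numerator is bounded in absolute value by $2\min\{a,b\}e^{-\kappa(a+b)}$ for some $\kappa>0$. Substituting $b=az$ and using Frullani's formula in $a$, we find that the right-hand side equals
\[\frac{2}{\pi^2}\int_0^\infty\log\frac{\nu(1,z)}{\nu(1,-z)}\,\frac{dz}{z}.\]
Now $\int_0^\infty\log\frac{1+z}{|1-z|}\frac{dz}{z}=\frac{\pi^2}{2}$ and $\nu(1,z)\leq1+z$. Hence
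\[\mathbb{P}(\xi\zeta<0)\geq\frac1{\pi^2}\int_0^\infty\log\frac{\nu(1,-z)}{|1-z|}\,\frac{dz}{z},\]
and the integrand is nonnegative by the triangle inequality.

Let $\delta:=\nu(1,-1)\leq2$. For $z=1-h$ with $0<h<\delta/2$ we have $\nu(1,-z)\geq\delta-h$. The range $z<1$ thus contributes at least
\[\int_0^{\delta/2}\log\frac{\delta-h}{h}\,dh=\delta\log2\]
to the integral. The substitution $z\mapsto1/z$ exchanges the two coordinates and gives the same bound for $z>1$. Finally $2\log2/\pi^2>1/8$.
\end{proof}

\subsection{The length bound}
We prove Theorem~\ref{Thm: length} in a form which allows several curves at once. This will be needed for odd exponents on the sphere.

\begin{theorem}\label{Thm: sums}
For $c=1,\dots,q$ let $Y_c$ be a finite-dimensional normed space, let $U_c$ be a Chebyshev space on $I$ of dimension at least two, and let $\gamma_c:I\to Y_c\setminus\{0\}$ satisfy $\ell\circ\gamma_c\in U_c$ for all $\ell\in Y_c^*$. Suppose that every function in $U_1+\dots+U_q$ changes sign at most $N$ times. Then the curve
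\[\gamma:=\frac{(\gamma_1,\dots,\gamma_q)}{\|\gamma_1\|+\dots+\|\gamma_q\|}\]
has length at most $8N$ in $\bigoplus_cY_c$, equipped with the sum of the norms.
\end{theorem}

\begin{proof}
Take $t_1<\dots<t_M$ in $I$. Adding points does not shorten an inscribed polygon, so we may assume $M\geq\dim U_c$ for all $c$. Apply Lemma~\ref{lem: silhouette} to $U_c$ with $\rho_i=\|\gamma_c(t_i)\|$, obtaining a polytope $B_c$ and functions $g_{c,j}\in U_c$. If $\ell\in Y_c^*$ has norm at most one, then $\ell\circ\gamma_c\in B_c$. Therefore
\begin{equation}\label{eq: dominate}
\|a\gamma_c(t_i)+b\gamma_c(t_{i+1})\|\leq\|ae(t_i)+be(t_{i+1})\|_{B_c}.
\end{equation}
By the definition of $B_c$, equality holds when $ab=0$.

Let $u:=\sum_{c,j}\xi_{c,j}g_{c,j}$ with independent standard Cauchy coefficients, and put $R_i:=\sum_c\|\gamma_c(t_i)\|$. By Lemma~\ref{lem: silhouette}, the vector $(u(t_i)/R_i,\,u(t_{i+1})/R_{i+1})$ has characteristic function $\exp(-\nu_i)$, where
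\[\nu_i(a,b)=\sum_c\Bigl\|\frac{a}{R_i}e(t_i)+\frac{b}{R_{i+1}}e(t_{i+1})\Bigr\|_{B_c}.\]
This is a norm on $\RR^2$. By~\eqref{eq: dominate} and its equality case, $\nu_i(1,0)=\nu_i(0,1)=1$ and $\nu_i(1,-1)\geq\|\gamma(t_i)-\gamma(t_{i+1})\|$. Lemma~\ref{lem: cauchy} now gives
\[\sum_i\|\gamma(t_i)-\gamma(t_{i+1})\|\leq8\,\mathbb{E}\,\#\{i:u(t_i)u(t_{i+1})<0\}\leq8N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: length}]
If $r=1$ the curve is constant. Otherwise $U_1:=\{\ell\circ\gamma:\ell\in Y^*\}$ is a Chebyshev space of dimension $r$, and Theorem~\ref{Thm: sums} applies with $q=1$ and $N=r-1$.
\end{proof}

As a first application, every Chebyshev space can be sampled on a number of points proportional to its dimension.

\begin{corollary}
Let $U$ be a Chebyshev space of dimension $r$ on $I$, let $T\subseteq I$ be compact and nonempty, and let $0<\delta<1$. There is $X\subseteq T$ with $|X|\leq8r/\delta$ such that $\max_X|u|\geq(1-\delta)\max_T|u|$ for all $u\in U$.
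\end{corollary}

\begin{proof}
If $|T|<r$ take $X=T$. Otherwise give $U$ the norm $\max_T|u|$. By Theorem~\ref{Thm: length} we can cover $T$ by at most $8r/\delta$ intervals on each of which $e(t)/\|e(t)\|$ has length at most $\delta$. From each interval choose a point of $T$ with $\|e(t)\|=1$, if there is one. A function of norm one attains its norm at a point of this kind, so its modulus is at least $1-\delta$ at the point chosen from the same interval.
\end{proof}

\section{Sampling operators in one variable}

\subsection{Chebyshev spaces containing a sparse space}
Let $\calB$ be the set of functions $t^a(1-t)^b$ with $a,b\in\NN$. A few of them need not span a Chebyshev space, but doubling their number is enough to repair this.

\begin{lemma}\label{lem: envelope}
Any $m$ elements of $\calB$ lie in a Chebyshev space on $(0,1)$ which is spanned by at most $2m$ elements of $\calB$.
\end{lemma}

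\begin{proof}
Let $\Pi_k$ be the space of polynomials of degree at most $k$, with the ordered basis $\phi_{k,i}:=t^i(1-t)^{k-i}$, $0\leq i\leq k$. For a subspace $V\subseteq\Pi_k$, let $\Delta_J(V)$ be the maximal minor, with column set $J$, of the coefficient matrix of a basis of $V$. Call $V$ {\it positive} if its nonzero maximal minors all have the same sign. The zero subspace counts as positive. We make three observations.

(i) A positive subspace of $\Pi_k$ is positive in $\Pi_{k+1}$. Indeed $\phi_{k,i}=\phi_{k+1,i}+\phi_{k+1,i+1}$, and all minors of the corresponding bidiagonal matrix are nonnegative, so the Cauchy--Binet formula applies.

(ii) A nonzero positive subspace is a Chebyshev space on $(0,1)$. Indeed $\phi_{k,i}=(1-t)^kz^i$ with $z=t/(1-t)$, and generalized Vandermonde determinants at increasing positive arguments are positive. Apply Cauchy--Binet again.

(iii) If $V\subseteq\Pi_k$ is positive and $\phi_{k,i}\notin V$, then adjoining $\phi_{k,i}$ and at most one other basis vector gives a positive subspace $V'$. To see this, suppose first that some $\phi_{k,j}$ with $j>i$ is not in $V+\RR\phi_{k,i}$. Take the least such $j$ and let $V':=V+\RR\phi_{k,i}+\RR\phi_{k,j}$. Then $V'$ contains $\phi_{k,i},\dots,\phi_{k,j}$, so $\Delta_J(V')=0$ unless $J\supseteq\{i,\dots,j\}$. For such $J$, expansion along the two new rows gives $\Delta_J(V')=\pm\Delta_{J\setminus\{i,j\}}(V)$. The sign is independent of $J$, because the positions of $i$ and $j$ in $J$ always differ by $j-i$. If there is no such $j$, let $V':=V+\RR\phi_{k,i}$. Now $\Delta_J(V')\neq0$ forces $J\supseteq\{i,\dots,k\}$, which fixes the position of $i$ in $J$, and we conclude in the same way.

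Start with $V=0$ and adjoin the given functions in order of increasing $a+b$, using (i) and (iii). The result is a Chebyshev space by (ii).
\end{proof}

\subsection{Approximation by chords}
If a curve $v$ has continuous nonvanishing derivative on $(0,1)$, its {\it turning} is the length of its unit tangent $v'/\|v'\|$.

\begin{lemma}\label{lem: chords}
Let $v$ be a continuous curve on $[0,1]$ in a finite-dimensional normed space, with continuous nonvanishing derivative on $(0,1)$, length at most $L$ and turning at most $L'$. For every $s\geq1$ there is a partition of $[0,1]$ into at most $2s$ intervals on each of which $v$ has length at most $L/s$ and stays within distance
\[\min\Bigl\{\frac{L}{2s},\ \frac{LL'}{4s^2}\Bigr\}\]
of the segment joining its endpoints.
\end{lemma}

\begin{proof}
Take a common refinement of a partition into $s$ pieces of length at most $L/s$ and a partition into $s$ pieces of turning at most $L'/s$. Parametrize one of the resulting pieces by arc length $\sigma\in[0,l]$, with unit tangent $\tau$. Then
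\[v(\sigma)-\Bigl(1-\frac\sigma l\Bigr)v(0)-\frac\sigma l\,v(l)=\frac1l\int_0^\sigma\!\!\int_\sigma^l\bigl(\tau(a)-\tau(b)\bigr)\,db\,da.\]
The right-hand side has norm at most $\frac l4\min\{2,L'/s\}$.
\end{proof}

\subsection{The interval and the circle}
Under the substitution $t=x^2$, monomials on the circle $x^2+y^2=1$ fall into four parity classes. For $c=(c_1,c_2)\in\{0,1\}^2$ put
\[w_c(t):=t^{c_1/2}(1-t)^{c_2/2}.\]
Let $F_c$ be a space spanned by $w_c$, $tw_c$ and at most $m$ further elements of $w_c\calB$, with the maximum norm on $[0,1]$. Let $v_c(t)\in F_c^*$ be evaluation at $t$, and let $v:=(v_c)_c$, with values in $\bigoplus_cF_c^*$ equipped with the sum of the norms. The derivatives of $w_c$ and $tw_c$ have no common zero in $(0,1)$, so $v_c'$ does not vanish there.

\begin{lemma}\label{lem: turning}
Each $v_c$ has length and turning $O(m)$. The curve $v$ has length $O(m)$ and turning $O(m^2)$. The implied constants are absolute.
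\end{lemma}

\begin{proof}
The derivative of $w_c\,t^a(1-t)^b$ is
\[\frac{w_c}{t(1-t)}\Bigl(\bigl(a+\tfrac{c_1}2\bigr)t^a(1-t)^{b+1}-\bigl(b+\tfrac{c_2}2\bigr)t^{a+1}(1-t)^b\Bigr).\]
Apply Lemma~\ref{lem: envelope} to the at most $2(m+2)$ elements of $\calB$ displayed here, which include $t$ and $1-t$. We obtain a Chebyshev space $V_c$ of dimension at least two, spanned by at most $p:=4(m+2)$ elements of $\calB$, such that the derivatives of all elements of $F_c$ lie in the Chebyshev space
\[U_c:=\frac{w_c}{t(1-t)}V_c.\]
By Theorem~\ref{Thm: sums} with $q=1$, the unit tangent $\tau_c:=v_c'/\|v_c'\|$ has length at most $8p$.

By Rolle's theorem, $\{u:u'\in U_c\}$ is a Chebyshev space on $(0,1)$ of dimension at most $p+1$. It contains $F_c+\RR1$. For the maximum norm on $F_c+\RR1$ every evaluation has norm one, so by Theorem~\ref{Thm: sums} the evaluations form a curve of length at most $8p$. Restricting functionals to $F_c$ does not increase their norm. Hence $v_c$ has length at most $8p$, and $v$ has length at most $32p$.

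It remains to bound the turning of $v$, for which we must control the relative speeds of the four components. Let $c\neq c'$. A nonzero element of $U_c+U_{c'}$ has the form $(w_cg+w_{c'}h)/(t(1-t))$ with $g\in V_c$ and $h\in V_{c'}$. Its zeros are zeros of $w_c^2g^2-w_{c'}^2h^2$. This polynomial is nonzero, since $w_c^2/w_{c'}^2$ is not the square of a rational function. It is a combination of at most $p(p+1)$ elements of $\calB$, so by Lemma~\ref{lem: envelope} it has fewer than $2p(p+1)$ zeros in $(0,1)$. Apply Theorem~\ref{Thm: sums} to the pair $v_c',v_{c'}'$ and take the norm of the first component. It follows that
\[b_{cc'}:=\frac{\|v_c'\|}{\|v_c'\|+\|v_{c'}'\|}\]
has total variation at most $16p(p+1)$. Now consider
\[a_c:=\frac{\|v_c'\|}{\|v'\|}=\Bigl(1+\sum_{c'\neq c}\bigl(b_{cc'}^{-1}-1\bigr)\Bigr)^{-1}.\]
As a function of $(b_{cc'})_{c'\neq c}\in(0,1)^3$, the right-hand side has partial derivatives $a_c^2/b_{cc'}^2\in[0,1]$. Thus $a_c$ has total variation at most $48p(p+1)$. The unit tangent of $v$ is $(a_c\tau_c)_c$, so its length is at most $4\bigl(48p(p+1)+8p\bigr)$.
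\end{proof}

\begin{theorem}\label{Thm: univariate}
Let $F$ be spanned by $1$ and at most $m$ functions of one of the following kinds:
\begin{enumerate}
\item elements of $\calB$ on $[0,1]$, or monomials $x^{2a}y^{2b}$ on the unit circle;
\item arbitrary monomials $x^ay^b$ on the unit circle.
\end{enumerate}
For every $s\geq1$ there is a sampling operator with at most $8s$ nodes whose error on $F$ is $O(m^2/s^2)$ in case $(1)$ and $O(\min\{m/s,m^3/s^2\})$ in case $(2)$. The nodes divide the domain into at most $8s$ closed arcs, on each of which every $f\in F$ oscillates by $O(m/s)\max|f|$. The implied constants are absolute.
\end{theorem}

\begin{proof}
On $[0,1]$ choose $F_{(0,0)}\supseteq F$ and apply Lemma~\ref{lem: chords} to $v_{(0,0)}$. For $t$ in a piece $[t_i,t_{i+1}]$ this gives $\theta(t)\in[0,1]$ such that evaluation at $t$ is close to the functional
\[f\mapsto\Gamma(f)(t):=(1-\theta(t))f(t_i)+\theta(t)f(t_{i+1}).\]
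The claimed bounds follow from Lemma~\ref{lem: turning}. Each closed quadrant of the circle is parametrized by $t=x^2\in[0,1]$. For even monomials we use the same operator on each quadrant.

In case $(2)$ write, for signs $\epsilon_1,\epsilon_2$,
\[f\bigl(\epsilon_1\sqrt t,\ \epsilon_2\sqrt{1-t}\bigr)=\sum_c\epsilon_1^{c_1}\epsilon_2^{c_2}f_c(t),\]
where $f_c$ lies in a space $F_c$ as above which depends only on $F$. Each $f_c(t)$ is a signed average of four values of $f$, so $\max|f_c|\leq\max|f|$. On each quadrant, therefore, $f$ is the composition of $v$ with a linear functional of norm at most $\max|f|$. Apply Lemmas~\ref{lem: chords} and~\ref{lem: turning} to $v$ and define $\Gamma$ on each quadrant as before.
\end{proof}

\section{Sparse hierarchies}

We now pass to several variables and prove the results stated in the Introduction.

\begin{proof}[Proof of Theorem~\ref{Thm: sampling}]
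We use a continuous surjection $\Phi:T^d\to K$, where $T$ is $[0,1]$ or the unit circle. For the cube, $\Phi$ is the identity. For the simplex we set $x_i=(1-t_1)\cdots(1-t_{i-1})t_i$, so that
\[x^\alpha=\prod_{i=1}^nt_i^{\alpha_i}(1-t_i)^{\alpha_{i+1}+\dots+\alpha_n}.\]
For the sphere we take $n-1$ points $(\xi_i,\zeta_i)$ of the circle and set $x_i=\zeta_1\cdots\zeta_{i-1}\xi_i$ for $i<n$ and $x_n=\zeta_1\cdots\zeta_{n-1}$, so that
\[x^\alpha=\prod_{i=1}^{n-1}\xi_i^{\alpha_i}\zeta_i^{\alpha_{i+1}+\dots+\alpha_n}.\]
For the ball we parametrize the sphere in $\RR^{n+1}$ and forget the last coordinate.

Let $f\in E$ and $\tilde f:=f\circ\Phi$. When all arguments of $\tilde f$ except the $i$-th are fixed, the resulting function is bounded by $\|f\|$ and lies in a space $F^{(i)}$ as in Theorem~\ref{Thm: univariate}. This space depends only on $\Lambda$ and $i$. In case $(1)$ of the present theorem it falls under case $(1)$ of that one. Let $\Gamma_i$ be the sampling operator for $F^{(i)}$, acting on the $i$-th argument. Then
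\[\tilde f-\Gamma_1\cdots\Gamma_d\tilde f=\sum_{i=1}^d\Gamma_1\cdots\Gamma_{i-1}\bigl(\tilde f-\Gamma_i\tilde f\bigr).\]
Sampling operators do not increase the supremum norm. The left-hand side is thus bounded by $\|f\|$ times the sum of the $d$ univariate errors, which is at most $\eta_s\|f\|$ for a suitable absolute $C$.

Choose a preimage $\Psi(x)\in T^d$ of each $x\in K$ and put $\Gamma(f)(x):=(\Gamma_1\cdots\Gamma_d\tilde f)(\Psi(x))$. This is a sampling operator. Its set of nodes $X_s$ is the image of a grid with at most $(8s)^d$ points.
\end{proof}

\begin{remark}
We do not know whether the bound of case $(1)$ holds in case $(2)$. The only loss is the quadratic count of zeros in Lemma~\ref{lem: turning}. It would be removed by a bound linear in $m$ for the number of isolated intersections of the unit circle with a curve defined by $m$ monomials. See~\cite{KPT} for bounds of this type.
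\end{remark}

\subsection{Optimization-free lower bounds.}

\begin{proof}[Proof of Theorem~\ref{Thm: bounds}]
$(1)$ Write $\eta=\eta_s$ and $X=X_s$. The operator $\Gamma$ preserves constants. Subtracting from $f$ the midpoint of its range, we get $|f-\Gamma(f)|\leq\frac\eta2\osc_Kf$. The values of $\Gamma(f)$ lie between $\min_Xf$ and $\max_Xf$, so
\[\alpha^*\leq\min_Xf\leq\alpha^*+\tfrac\eta2\osc_Kf,\qquad\max_Xf\geq\max_Kf-\tfrac\eta2\osc_Kf.\]
In particular $\osc_Xf\geq(1-\eta)\osc_Kf\geq\frac12\osc_Kf$, and hence $\beta_s(f)\leq\alpha^*$. The lower bound for $\beta_s(f)$ follows from $X\subseteq K$.

$(2)$ All the required inclusions follow from $(1)$. A function $f$ belongs to $A_s$ exactly when there is $\lambda\in\RR$ with $f(y)\leq\lambda$ and $\eta\lambda\leq(1+\eta)f(y)$ for all $y\in X$.

$(3)$ Since $\eta_s\to0$, a strictly positive $f$ lies in $A_s$ for large $s$, and an $f$ with a negative value lies outside $Q_s$ for large $s$. Strictly positive functions are dense in the closed cone $P$ because $1\in E$.
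\end{proof}

\begin{remark}
Once the nodes are known, computing $\beta_s(f)$ requires only evaluations of $f$ and comparisons. The nodes are determined, once for each support $\Lambda$, by the length and turning of $d$ curves in spaces of dimension $O(m)$. We do not analyze the bit complexity of this preliminary step.
\end{remark}

\subsection{Optimality of the size.}
The argument is the standard one: we exhibit many points outside the cone whose pairwise midpoints lie inside it.

\begin{proof}[Proof of Theorem~\ref{Thm: optimal}]
Let $k$ be the largest odd integer with $2d(k-1)\leq m$. Then $k\geq3$ and $k\geq m/(4d)$. For $z=\sin\psi$ with $|\psi|\leq\pi/2$ define
\[G(z):=\frac{\sin k\psi}{k\sin\psi}=\frac1k\sum_{|j|\leq(k-1)/2}\cos2j\psi,\qquad h:=1-G^2.\]
Then $h$ is a polynomial of degree $2(k-1)$ with $h(0)=0$ and $0\leq h\leq1$ on $[-1,1]$. If $k|\psi|\leq\pi$, then $0\leq G\leq 1$ and
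\[h\geq1-G=\frac2k\sum_j\sin^2j\psi\geq\frac{8\psi^2}{\pi^2}\cdot\frac{k^2-1}{12}\geq\frac{k^2z^2}{17}.\]
Otherwise $k|z|\geq2$ and $h\geq\frac34$. Thus $h(z)\geq\frac1{17}\min\{1,k^2z^2\}$ on $[-1,1]$.

For $1\leq i\leq d$ put $t_i:=x_i$ on the cube and the simplex, and $t_i:=x_i^2$ on the sphere and the ball. Then $0\leq t_i\leq1$ on $K$, and $(t_1,\dots,t_d)$ takes every value in $[0,1/d]^d$. Let $\Lambda$ consist of the exponents of the monomials $t_i^j$ with $1\leq j\leq2(k-1)$.

Set $\delta:=21\sqrt{\varepsilon d}/k$, so that $k\delta\leq2$. For $y\in[0,1/d]^d\cap\delta\mathbb{Z}^d$ define
\[f_y:=\sum_{i=1}^dh(t_i-y_i)-2\varepsilon d\ \in E.\]
These functions and their averages have oscillation at most $d$. Let $D$ be an $\varepsilon$-approximation of $P$. Since $\min_Kf_y=-2\varepsilon d$, no $f_y$ belongs to $D$. If $y\neq y'$, then at each point of $K$ one of the numbers $|t_i-y_i|$, $|t_i-y_i'|$ is at least $\delta/2$. Hence
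\[\frac{f_y+f_{y'}}2\geq\frac{k^2\delta^2}{136}-2\varepsilon d\geq\varepsilon d\qquad\text{on }K,\]
and this midpoint belongs to $D$. A linear inequality valid on $D$ is therefore violated by at most one $f_y$. The number of points $y$ is at least $(d\delta)^{-d}$, which gives the stated bound.
\end{proof}

\begin{remark}
On the sphere this example corresponds to the span of forms $x^\alpha\|x\|^{2N-|\alpha|}$, with $N$ large and $|\alpha|$ varying. We make no claim that the exponent of $m$ is optimal when all elements of $\Lambda$ have the same degree. Theorem~\ref{Thm: optimal} also does not address descriptions with auxiliary variables.
\end{remark}

\subsection{Hierarchies for sparse moments.}\label{Sec: moments}
For $X\subseteq K$ let $M(X):=\conv\{(x^\alpha)_{\alpha\in\Lambda}:x\in X\}$. Thus $M(K)$ is the set of $\Lambda$-moments of probability measures on $K$, and $M(X_s)$ is a polytope with at most $(8s)^d$ vertices.

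\begin{corollary}
If $\eta_s\leq\frac12$, then
\[M(X_s)\subseteq M(K)\subseteq M(X_s)+\eta_s\bigl(M(X_s)-M(X_s)\bigr).\]
\end{corollary}

\begin{proof}
A linear functional on $\RR^\Lambda$ defines an element $f\in E$. Its maxima over the three compact convex sets are $\max_{X_s}f$, $\max_Kf$ and $\max_{X_s}f+\eta_s\osc_{X_s}f$. These numbers are nondecreasing by Theorem~\ref{Thm: bounds}(1) applied to $-f$.
\end{proof}

\subsection{Counting solutions of sparse systems.}\label{Sec: zeros}
For fixed $n$, the bounds of Khovanskii~\cite{Kh} and of Bihan and Sottile~\cite{BS} on the number of nondegenerate positive solutions of a system with $m$ monomials are exponential in $m^2$. Polynomial bounds are known on average~\cite{BET}. We obtain a polynomial bound for every system when solutions are counted coarsely, in the sense of~\cite{BP+}.

\begin{corollary}
Let $f_1,\dots,f_q\in E$ have norm at most one and let $0<\varepsilon<1$. At most $(C'dm/\varepsilon)^d$ connected components of
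\[\{x\in K:|f_j(x)|\leq\varepsilon\text{ for all }j\}\]
contain a common zero of $f_1,\dots,f_q$. Here $C'$ is an absolute constant.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{Thm: sampling}, the images under $\Phi$ of the products of arcs cover $K$ by at most $(8s)^d$ connected sets. Moving one argument at a time and using Theorem~\ref{Thm: univariate}, we see that each $f_j$ oscillates by $O(dm/s)$ on each of them. This is at most $\varepsilon$ for some $s=O(dm/\varepsilon)$. Every component being counted then contains one of these sets.
\end{proof}

The order $m^d$ is attained on the cube by the equations $T_k(2x_i-1)=0$ for $1\leq i\leq d$, where $T_k$ is the Chebyshev polynomial and $k=\lfloor m/d\rfloor$.

\end{document}
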